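\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{\Large The Optimal Error Bound for the Method\\ of Simultaneous Projections onto Convex Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal error bound for simultaneous projections onto finitely or countably many closed convex sets with a common point in a real Hilbert space. For every such family and every $k$, the worst relative error after $k$ steps equals $(1-\kappa^{-2})^k$, where $\kappa$ is the linear regularity constant of the family. This is the square of the classical factor. We express it through a Friedrichs number for convex sets, so that the formula of Reich and Zalas (2017) for subspaces holds without any linearity assumption. The same is true of the formula of Kayalar and Weinert (1988). We also obtain a dichotomy theorem, an exact bound for the relaxed method, and a local version for nonconvex super-regular sets.
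\end{abstract}

\section{Introduction}

Consider closed convex subsets $C_i$, $i\in I$, of a real Hilbert space $\mathcal H$, where $I=\{1,\ldots,r\}$ or $I=\{1,2,\ldots\}$. We assume throughout that these sets are not all equal and that $C:=\bigcap_i C_i\neq\emptyset$. Given weights $\omega_i>0$ with sum one, define the simultaneous projection operator and the residual by
\begin{equation}\label{eq:Tg}
T(x):=\sum_{i\in I}\omega_iP_{C_i}(x),\qquad g(x):=\Big(\sum_{i\in I}\omega_i\,d(x,C_i)^2\Big)^{1/2}.
\end{equation}
Here $P_K$ is the metric projection onto $K$ and $d(x,K)$ is the distance from $x$ to $K$. Both series converge because $d(x,C_i)\le d(x,C)$. The basic convergence result is classical.

\begin{theorem}[Bregman \cite{Bregman}, Auslender \cite{Auslender} and Pierra \cite{Pierra}]\label{th:weak}
For every $x\in\mathcal H$, the sequence $T^k(x)$ converges weakly to a point $T^\infty(x)\in C$.
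\end{theorem}

In general $T^\infty(x)\neq P_C(x)$, and norm convergence can fail \cite{BMR}. For linear subspaces neither of these things happens, and the error is known exactly.

\begin{theorem}[Reich and Zalas \cite{RZ17}]\label{th:RZ}
Suppose that $C_1,\ldots,C_r$ are closed linear subspaces with Friedrichs number $\cos(C_1,\ldots,C_r)$ and that $\omega_i=1/r$. Then, for all $k\ge1$,
\begin{equation}\label{eq:RZ}
\|T^k-P_C\|=\Big(\frac{r-1}{r}\cos(C_1,\ldots,C_r)+\frac1r\Big)^k.
\end{equation}
\end{theorem}

The Friedrichs number of several subspaces and the case $k=1$ are due to Badea, Grivaux and M\"uller \cite{BGM}. A version for general weights and countably many subspaces appears in \cite{RZ21}, and the rates of individual orbits for two subspaces are identified in \cite{RZ23}. The model for \eqref{eq:RZ} is the identity
\begin{equation}\label{eq:KW}
\|(P_{C_2}P_{C_1})^k-P_C\|=\cos(C_1,C_2)^{2k-1}
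\end{equation}
of Aronszajn \cite{Aronszajn} and Kayalar and Weinert \cite{KW} for two subspaces. These results are proved by means of linear operator theory.

For convex sets, rates are usually stated in terms of the \emph{linear regularity constant}
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{x\notin C}\frac{d(x,C)}{g(x)}\in[1,\infty].
\end{equation}
The standard estimate goes back to Bauschke and Borwein. Versions with explicit constants are given in \cite{BRZ,BT,NRP}.

\begin{theorem}[Bauschke and Borwein \cite{BB93,BB96}]\label{th:BB}
If $\kappa<\infty$, then, for all $x\in\mathcal H$ and $k\ge1$,
\begin{equation}\label{eq:BB}
\|T^k(x)-T^\infty(x)\|\le2\,d(T^k(x),C)\le2\,(1-\kappa^{-2})^{k/2}\,d(x,C).
\end{equation}
\end{theorem}

Deutsch and Hundal \cite{DH} introduced angles between convex sets and used them to bound the error of the cyclic method from above. Lewis, Luke and Malick \cite{LLM} obtained a squared rate for simultaneous projections onto super-regular sets in a Euclidean space. Their result is a local upper bound, and it uses the stronger assumption of transversality together with the corresponding constant. Luke, Teboulle and Thao \cite{LTT} showed that linear regularity is also necessary for alternating projections onto convex sets to converge at a uniform linear rate. We do not know of an earlier result that gives the exact error for a general family of convex sets.

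Does \eqref{eq:RZ} depend on linearity at all? Our main result, Theorem \ref{th:main}, shows that it does not. For \emph{every} family as above and every $k\ge1$,
\begin{equation}\label{eq:intro}
\sup_{x\notin C}\frac{\|T^k(x)-T^\infty(x)\|}{\|x-T^\infty(x)\|}
=\sup_{x\notin C}\frac{d(T^k(x),C)}{d(x,C)}=(1-\kappa^{-2})^k.
\end{equation}
For equal weights this number is the right-hand side of \eqref{eq:RZ}, with the Friedrichs number of Definition \ref{def:cos}. For subspaces both suprema equal $\|T^k-P_C\|$, so \eqref{eq:intro} contains Theorem \ref{th:RZ} and its extension in \cite{RZ21}. It also doubles the exponent in \eqref{eq:BB}, and no further gain in the rate is possible for any family. Moreover, the constant $2$ on the right of \eqref{eq:BB} can be replaced by the optimal constant $1$ as soon as $k\ge(\kappa^2-1)/2$. Example \ref{ex:threshold} shows that a threshold of order $\kappa^2$ is needed.

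We then extend \eqref{eq:KW} to convex sets (Corollary \ref{cor:two}), prove a dichotomy (Theorem \ref{th:dich}), and treat relaxation parameters (Theorem \ref{th:relax}). Theorem \ref{th:local} gives the local form of \eqref{eq:intro} for nonconvex sets.

\section{Main result}

Recall that if $K$ is closed and convex, $u=P_K(y)$ and $v\in K$, then
\begin{equation}\label{eq:proj}
\langle y-u,v-u\rangle\le0\qquad\text{and}\qquad\|u-v\|^2\le\|y-v\|^2-\|y-u\|^2.
\end{equation}
Let $A$ and $B$ be closed convex subsets of a real Hilbert space with $S:=A\cap B\ne\emptyset$. The \emph{alternating sequence} starting at $z_0\in A$ is given by $z_{2j+1}:=P_B(z_{2j})$ and $z_{2j+2}:=P_A(z_{2j+1})$. By Bregman's theorem \cite{Bregman}, it converges weakly to a point $z_\infty\in S$. We write
\[
\ell_j:=\|z_j-z_{j+1}\|,\qquad d_j:=d(z_j,S),\qquad e_j:=\|z_j-z_\infty\|.
\]
Clearly $\ell_j\le d_j\le e_j$. If $\ell_j=0$, then $z_j\in S$ and the sequence is constant from the index $j$ on. Applying \eqref{eq:proj} with $v=P_S(z_j)$, $v=z_\infty$ and $v=z_j$, respectively, we get
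\begin{equation}\label{eq:fejer}
d_{j+1}^2\le d_j^2-\ell_j^2,\qquad e_{j+1}^2\le e_j^2-\ell_j^2,\qquad\|z_{j+2}-z_j\|^2\le\ell_j^2-\ell_{j+1}^2.
\end{equation}
The distance to $P_S(z_j)$ does not increase along the sequence, so we also have $e_j\le2d_j$.

Our first example connects these sequences with $T$ and shows where \eqref{eq:BB} comes from.

\begin{example}[Product space]\label{ex:Pierra}
As in \cite{Pierra,RZ21}, let $\mathbf H$ be the Hilbert space of families $\mathbf y=(y_i)_{i\in I}$ in $\mathcal H$ with $\|\mathbf y\|^2:=\sum_i\omega_i\|y_i\|^2<\infty$, and put
\[
\mathbf C:=\{\mathbf y\in\mathbf H\mid y_i\in C_i\text{ for all }i\},\qquad\mathbf D:=\{\mathbf x=(x)_{i\in I}\mid x\in\mathcal H\}.
\]
The map $x\mapsto\mathbf x$ is a linear isometry of $\mathcal H$ onto $\mathbf D$ which takes $C$ onto $\mathbf C\cap\mathbf D$. The projection $P_{\mathbf C}$ acts coordinatewise, and $P_{\mathbf D}$ replaces each coordinate by the weighted mean. Take $A=\mathbf D$, $B=\mathbf C$ and $z_0=\mathbf x$. Then $z_{2k}$ corresponds to $T^k(x)$. This gives Theorem \ref{th:weak} and
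\begin{equation}\label{eq:dictionary}
\ell_{2k}=g(T^k(x)),\qquad d_{2k}=d(T^k(x),C),\qquad e_{2k}=\|T^k(x)-T^\infty(x)\|.
\end{equation}
For even $j$ we have $d_j\le\kappa\ell_j$. Inserting this in \eqref{eq:fejer} and using $e_j\le2d_j$ proves \eqref{eq:BB}. This argument ignores the odd steps, and it controls the limit only through $e_j\le2d_j$.
\end{example}

The next lemma removes both losses. The monotonicity of $\ell_{j+1}/\ell_j$ was observed by Luke, Teboulle and Thao \cite{LTT}, and we include its proof. The key new point is the sharp constant in (i).

\begin{lemma}\label{lem:rate}
For an alternating sequence, either $\ell_1=0$, in which case we put $\rho:=0$, or all $\ell_j$ are positive and $\rho_j:=\ell_{j+1}/\ell_j$ is nondecreasing with a limit $\rho\in(0,1]$. We call $\rho$ the \emph{rate} of the sequence. With $\sigma:=\sqrt{1-\rho^2}$, the following statements hold, where $(\alpha_j)$ is any of the sequences $(\ell_j)$, $(d_j)$, $(e_j)$.
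\begin{enumerate}[(i)]
\item $\sigma e_j\le\ell_j$ for all $j$.
\item $\alpha_{j+1}\le\rho\,\alpha_j$ for all $j$.
\item If $\rho>0$, then $\ell_j/d_j\to\sigma$, $\ell_j/e_j\to\sigma$ and $\alpha_{j+1}/\alpha_j\to\rho$.
\item If $n\ge1$ and $\rho^2\le n/(n+1)$, then $e_n\le\rho^nd_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_j:=(-1)^j(z_j-z_{j+1})$. By \eqref{eq:proj},
\[
\langle z_{j+1}-z_{j+2},z_j-z_{j+2}\rangle\le0\qquad\text{and}\qquad\langle z_j-z_{j+1},z_{j+3}-z_{j+1}\rangle\le0.
\]
These are the first two inequalities in the chain
\[
\ell_{j+1}^2\le\langle w_j,w_{j+1}\rangle\le\langle w_j,w_{j+2}\rangle\le\ell_j\ell_{j+2}.
\]
Since $\ell_{j+1}\le\ell_j$ by \eqref{eq:fejer}, the first assertion follows. In both cases $\ell_{j+1}\le\rho\ell_j$ for all $j$.

(i) By \eqref{eq:fejer} and the Cauchy--Schwarz inequality in $\mathbb R^2$,
\begin{equation}\label{eq:length}
\sigma\|z_{j+2}-z_j\|+\ell_{j+2}\le\sigma\sqrt{\ell_j^2-\ell_{j+1}^2}+\rho\,\ell_{j+1}\le\ell_j.
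\end{equation}
Summing over $j,j+2,\ldots$ gives $\sigma\|z_{j+2m}-z_j\|\le\ell_j$ for all $m$. Now let $m\to\infty$ and use the weak lower semicontinuity of the norm.

(ii) The case $\alpha_j=\ell_j$ is already settled. In the other two cases (i) gives $\ell_j\ge\sigma\alpha_j$, and so $\alpha_{j+1}^2\le\alpha_j^2-\ell_j^2\le\rho^2\alpha_j^2$ by \eqref{eq:fejer}.

(iii) By \eqref{eq:fejer} and the monotonicity of $\rho_j$, we have $d_j^2\ge\sum_{m\ge0}\ell_{j+m}^2\ge\ell_j^2\sum_{m\ge0}\rho_j^{2m}$. Together with (i), this yields
\begin{equation}\label{eq:squeeze}
1-\rho^2\le\frac{\ell_j^2}{e_j^2}\le\frac{\ell_j^2}{d_j^2}\le1-\rho_j^2,
\end{equation}
which proves the first two limits. If $\sigma>0$, the third one follows from them and from $\rho_j\to\rho$. If $\sigma=0$ and $\alpha_j$ is $d_j$ or $e_j$, then $|\alpha_{j+1}-\alpha_j|\le\ell_j=o(\alpha_j)$, so that $\alpha_{j+1}/\alpha_j\to1=\rho$.

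(iv) We may assume that $\rho>0$. Put $t_j:=1-\ell_j^2/d_j^2$. By \eqref{eq:fejer} and \eqref{eq:squeeze},
\[
0\le t_j\le\rho^2,\qquad d_{j+1}^2\le t_jd_j^2,\qquad\ell_{j+1}^2\le t_j\ell_j^2.
\]
Let $t=t_m$ be the largest of $t_0,\ldots,t_n$. Then
\begin{equation}\label{eq:ZG}
\ell_n^2\le t^{n-m}\ell_m^2=t^{n-m}(1-t)d_m^2\le t^n(1-t)d_0^2.
\end{equation}
The function $t\mapsto t^n(1-t)$ increases on $[0,n/(n+1)]$. Hence $\sigma^2e_n^2\le\ell_n^2\le\rho^{2n}\sigma^2d_0^2$, and we can divide by $\sigma^2>0$.
\end{proof}

Maximizing the right-hand side of \eqref{eq:ZG} over all $t\in[0,1]$ recovers the sharp sublinear bound for alternating projections found by Zamani and Glineur \cite{ZG}.

We now define the Friedrichs number for convex sets. The role of $C^\perp$ is taken by the normal cones $N_C(p):=\{v\mid\langle v,c-p\rangle\le0\text{ for all }c\in C\}$, $p\in C$.

\begin{definition}\label{def:cos}
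The \emph{Friedrichs number} of a finite family $C_1,\ldots,C_r$ is
\[
\cos(C_1,\ldots,C_r):=\sup\ \frac1{r-1}\,\frac{\sum_{i\ne j}\langle x_i,x_j\rangle}{\sum_i\|x_i\|^2},
\]
where the supremum is over all $p\in C$ and all $x_i\in C_i-p$, not all zero, with $\sum_ix_i\in N_C(p)$.
\end{definition}

For subspaces this is the number introduced in \cite{BGM}, where each $x_i$ is required to lie in $C_i\cap C^\perp$. Indeed, the quotient equals $\frac1{r-1}\big(\|\sum_ix_i\|^2/\sum_i\|x_i\|^2-1\big)$, so tuples with zero sum can be discarded. For the others, replacing $x_i$ by $P_{C^\perp}(x_i)$ preserves the sum and does not increase the norms. Tuples constrained only through their sum occur, for subspaces, in \cite[(2.20)]{RZ21}.

Put $y_i:=p+x_i$. The condition $\sum_ix_i\in N_C(p)$ says that $p=P_C(\frac1r\sum_iy_i)$, that is, $p$ minimizes $\sum_i\|y_i-c\|^2$ over $c\in C$. Expanding $\sum_{i<j}\|x_i-x_j\|^2$, we therefore obtain
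\begin{equation}\label{eq:cos}
1-\cos(C_1,\ldots,C_r)=\inf\ \frac{\sum_{i<j}\|y_i-y_j\|^2}{(r-1)\min_{c\in C}\sum_i\|y_i-c\|^2},
\end{equation}
where the infimum is over all $y_i\in C_i$ for which the denominator is positive. In particular, the Friedrichs number is at most $1$. It is also nonnegative: choose $i$ and $y\in C_i\setminus C$, and take $p=P_C(y)$, $x_i=y-p$ and $x_j=0$ for $j\ne i$.

\begin{lemma}\label{lem:cos}
Let $A\ne B$ be closed convex sets with $S=A\cap B\neq\emptyset$. Then $\cos(A,B)$ is the supremum of the rates of the alternating sequences starting in $A$. Moreover, with $\sup\emptyset:=0$,
\begin{equation}\label{eq:sym}
\cos(A,B)^2=\sup_{a\in A\setminus S}\Big(1-\frac{d(a,B)^2}{d(a,S)^2}\Big)=\sup_{b\in B\setminus S}\Big(1-\frac{d(b,A)^2}{d(b,S)^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma$ be the supremum of the rates. Deleting the first term of an alternating sequence interchanges the roles of $A$ and $B$ and preserves the rate, so $\gamma$ is symmetric in $A$ and $B$. By Lemma \ref{lem:rate} (i), $1-\ell_0^2/d_0^2\le\rho^2$ whenever $z_0\notin S$. By Lemma \ref{lem:rate} (iii), $1-\ell_{2j}^2/d_{2j}^2\to\rho^2$ whenever $\rho>0$. Thus both suprema in \eqref{eq:sym} equal $\gamma^2$, and it remains to prove that $\cos(A,B)=\gamma$.

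To show that $\cos(A,B)\le\gamma$, we may assume that $\gamma=\cos\theta$ with $\theta\in(0,\pi/2]$. Let $a\in A$, $b\in B$ and $h:=\|a-b\|$, and consider the alternating sequence starting at $a$. Since $\ell_0\le h$, we can write $\ell_0=h\cos\varphi$ with $\varphi\in[0,\pi/2]$. Then $\|b-z_1\|\le h\sin\varphi$ by \eqref{eq:proj}, and Lemma \ref{lem:rate} (i) and (ii) give
\[
\|a-z_\infty\|=e_0\le\frac{h\cos\varphi}{\sin\theta},\qquad
\|b-z_\infty\|\le h\sin\varphi+\gamma e_0\le\frac{h\cos(\varphi-\theta)}{\sin\theta}.
\]
We have $\cos^2\varphi+\cos^2(\varphi-\theta)=1+\cos\theta\cos(2\varphi-\theta)\le1+\gamma$. Therefore
\[
\|a-z_\infty\|^2+\|b-z_\infty\|^2\le\frac{\|a-b\|^2}{1-\gamma},
\]
and \eqref{eq:cos} yields $1-\cos(A,B)\ge1-\gamma$.

For the reverse inequality, take an alternating sequence of rate $\rho>0$. For even $j$, let $p:=P_S(z_j)$, $a:=p+\rho(z_j-p)\in A$ and $b:=z_{j+1}\in B$. Then $d(a,S)=\rho d_j$, and $\|b-p\|^2\le d_j^2-\ell_j^2$ by \eqref{eq:proj}. Hence
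\[
\|a-b\|^2=\rho\ell_j^2+(1-\rho)\|b-p\|^2-\rho(1-\rho)d_j^2\le(2\rho-1)\ell_j^2+(1-\rho)^2d_j^2.
\]
By \eqref{eq:cos} and Lemma \ref{lem:rate} (iii), as $j\to\infty$,
\[
1-\cos(A,B)\le\frac{(2\rho-1)\ell_j^2+(1-\rho)^2d_j^2}{\rho^2d_j^2+d_{j+1}^2}
\longrightarrow\frac{(2\rho-1)(1-\rho^2)+(1-\rho)^2}{2\rho^2}=1-\rho.
\]
Since also $\cos(A,B)\ge0$, we conclude that $\cos(A,B)\ge\gamma$.
\end{proof}

From now on we write
\[
q:=1-\kappa^{-2},
\]
with $q=1$ if $\kappa=\infty$. Note that $q>0$, because $g(x)^2\le(1-\omega_i)d(x,C)^2$ for $x\in C_i\setminus C$.

\begin{theorem}[Exact error bound]\label{th:main}
Let $C_i$, $i\in I$, be closed convex sets, not all equal, with $C=\bigcap_iC_i\ne\emptyset$, and let $T$ and $g$ be given by \eqref{eq:Tg}. Then, for all $k\ge1$,
\begin{equation}\label{eq:main}
\sup_{x\notin C}\frac{\|T^k(x)-T^\infty(x)\|}{\|x-T^\infty(x)\|}
=\sup_{x\notin C}\frac{d(T^k(x),C)}{d(x,C)}
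=\sup_{x\notin C}\frac{g(T^k(x))}{g(x)}
=q^k=\cos(\mathbf C,\mathbf D)^{2k}.
\end{equation}
If $k\ge(\kappa^2-1)/2$, then also
\begin{equation}\label{eq:mixed}
\sup_{x\notin C}\frac{\|T^k(x)-T^\infty(x)\|}{d(x,C)}=q^k.
\end{equation}
If $I=\{1,\ldots,r\}$ and $\omega_i=1/r$, then
\begin{equation}\label{eq:friedrichs}
q=\frac{r-1}{r}\cos(C_1,\ldots,C_r)+\frac1r.
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho(x)$ be the rate of the alternating sequence of Example \ref{ex:Pierra} which starts at $\mathbf x$. We have $\mathbf C\ne\mathbf D$ because $C\ne\mathcal H$. Lemma \ref{lem:cos} with $A=\mathbf D$ and $B=\mathbf C$ gives
\begin{equation}\label{eq:suprho}
\sup_{x\in\mathcal H}\rho(x)^2=\cos(\mathbf C,\mathbf D)^2=\sup_{x\notin C}\Big(1-\frac{g(x)^2}{d(x,C)^2}\Big)=q.
\end{equation}
Let $E(x)$ stand for any one of $\|x-T^\infty(x)\|$, $d(x,C)$ and $g(x)$. Since $T^\infty T=T^\infty$, it follows from \eqref{eq:dictionary} and Lemma \ref{lem:rate} (ii) that
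\begin{equation}\label{eq:orbit1}
E(T^k(x))\le\rho(x)^{2k}E(x).
\end{equation}
If $\rho(x)>0$, then none of the points $x_m:=T^m(x)$ lies in $C$, and Lemma \ref{lem:rate} (iii) shows that
\begin{equation}\label{eq:orbit2}
\lim_{m\to\infty}\frac{E(T^k(x_m))}{E(x_m)}=\rho(x)^{2k}.
\end{equation}
Relations \eqref{eq:suprho}--\eqref{eq:orbit2} prove \eqref{eq:main}.

The condition $k\ge(\kappa^2-1)/2$ is equivalent to $q\le2k/(2k+1)$. Under it, Lemma \ref{lem:rate} (iv) with $n=2k$ gives
\[
\|T^k(x)-T^\infty(x)\|\le\rho(x)^{2k}d(x,C)\le q^kd(x,C).
\]
The opposite inequality in \eqref{eq:mixed} follows from \eqref{eq:main}, since $T^\infty(x)\in C$.

Now suppose that $\omega_i=1/r$. For $\mathbf y\in\mathbf C$ we have
\[
d(\mathbf y,\mathbf D)^2=\frac1{r^2}\sum_{i<j}\|y_i-y_j\|^2,\qquad
d(\mathbf y,\mathbf C\cap\mathbf D)^2=\frac1r\min_{c\in C}\sum_i\|y_i-c\|^2.
\]
The set $\mathbf C\setminus\mathbf D$ is nonempty because the sets $C_i$ are not all equal. By the last expression in \eqref{eq:sym} and by \eqref{eq:cos},
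\[
1-q=\inf_{\mathbf y\in\mathbf C\setminus\mathbf D}\frac{d(\mathbf y,\mathbf D)^2}{d(\mathbf y,\mathbf C\cap\mathbf D)^2}=\frac{r-1}r\big(1-\cos(C_1,\ldots,C_r)\big),
\]
which is \eqref{eq:friedrichs}.
\end{proof}

\begin{remark}[Single orbits and invariant sets]
By \eqref{eq:orbit1} and \eqref{eq:orbit2}, an orbit either reaches $C$ in at most one step or has an exact factor $\rho(x)^2\in(0,q]$. This factor is the same for all three error measures. It bounds the quotient of any two consecutive errors and is the limit of these quotients.

More generally, let $X\not\subseteq C$ satisfy $T(X)\subseteq X$, and define $\kappa_X$ as in \eqref{eq:kappa} with $x\in X\setminus C$. Lemma \ref{lem:rate} (i) and (iii) give $\sup_{x\in X}\rho(x)^2=1-\kappa_X^{-2}$. Hence the suprema in \eqref{eq:main}, taken over $X\setminus C$, equal $(1-\kappa_X^{-2})^k$, and so does the one in \eqref{eq:mixed} if $k\ge(\kappa_X^2-1)/2$. Balls centered in $C$ are invariant, so this gives exact bounds under bounded linear regularity as well.
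\end{remark}

For subspaces $T^\infty=P_C$, and \eqref{eq:mixed} holds for all $k$. For convex sets the threshold in \eqref{eq:mixed} has the right order, although we do not claim that the factor $1/2$ in it is optimal.

\begin{example}[The threshold]\label{ex:threshold}
In $\mathbb R^2$ take equal weights and
\[
C_1:=\{(\xi,\eta)\mid\eta\le0\},\qquad C_2:=\{(\xi,\eta)\mid\eta\le\xi\},\qquad C_3=\ldots=C_r:=\mathbb R^2.
\]
We first check that $\kappa^2=r$. Let $n_1,n_2$ be the outer unit normals of the two half-planes, so that $\langle n_1,n_2\rangle>0$. For any $x$ we can write $x-P_C(x)=s_1n_1+s_2n_2$ with $s_i\ge0$ and $s_i\langle n_i,P_C(x)\rangle=0$. If $s_i>0$, then $s_i\le\langle n_i,x-P_C(x)\rangle=d(x,C_i)$. Therefore
\[
d(x,C)^2=\sum_{i=1}^2s_i\langle n_i,x-P_C(x)\rangle\le d(x,C_1)^2+d(x,C_2)^2=r\,g(x)^2,
\]
with equality at $(1,1)$.

Now let $x:=(0,1)$, so that $d(x,C)=1$. Write $T^j(x)=(\xi_j,\eta_j)$ and $\tau_j:=\max\{\eta_j-\xi_j,0\}$. Then
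\[
\xi_{j+1}=\xi_j+\frac{\tau_j}{2r},\qquad\eta_{j+1}=\eta_j-\frac{\max\{\eta_j,0\}}{r}-\frac{\tau_j}{2r}.
\]
By induction, $\xi_j\ge0$, $0\le\eta_j\le1$ and $\eta_j-\xi_j\ge1-2j/r$. Thus $T^\infty(x)=(\xi_\infty,0)$, where
\[
\xi_\infty=\frac1{2r}\sum_{j\ge0}\tau_j\ge\frac1{2r}\int_0^{r/2}\Big(1-\frac{2t}r\Big)\,dt=\frac18.
\]
Every step has length at most $2/r$. For $k\le r/300=\kappa^2/300$ we obtain
\[
\|T^k(x)-T^\infty(x)\|\ge\frac{\sqrt{65}}8-\frac{2k}r>1>q^kd(x,C),
\]
so \eqref{eq:mixed} fails for all these $k$.
\end{example}

\begin{corollary}[Two sets]\label{cor:two}
Let $r=2$ and $U:=P_{C_2}P_{C_1}$, and let $U^\infty(x)$ be the weak limit of $U^k(x)$. Then, for all $k\ge1$,
\[
\sup_{x\notin C}\frac{\|U^k(x)-U^\infty(x)\|}{\|x-U^\infty(x)\|}=\sup_{x\notin C}\frac{d(U^k(x),C)}{d(x,C)}=\cos(C_1,C_2)^{2k-1}.
\]
If $\cos(C_1,C_2)^2\le1-\frac1{2k}$, then the first denominator can be replaced by $d(x,C)$.
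\end{corollary}

\begin{proof}
Take $A=C_1$, $B=C_2$ and $z_0=P_{C_1}(x)$. Then $U^k(x)=z_{2k-1}$, $d_0\le d(x,C)$ and $e_0\le\|x-U^\infty(x)\|$. The upper bounds follow from Lemma \ref{lem:rate} (ii) and (iv) and Lemma \ref{lem:cos}. Conversely, every alternating sequence satisfies $U^k(z_{2m})=z_{2m+2k-1}$. If its rate $\rho$ is positive, then both displayed quotients at $x=z_{2m}$ tend to $\rho^{2k-1}$ by Lemma \ref{lem:rate} (iii). Lemma \ref{lem:cos} now gives the lower bounds. Replacing the first denominator by $d(x,C)$ can only increase the quotient.
\end{proof}

Put $c:=\cos(C_1,C_2)$. The exact bounds for the alternating method and for the equally weighted simultaneous method are $c^{2k-1}$ and $((1+c)/2)^k$. The first is strictly smaller whenever $c<1$. Thus the comparison made in \cite{RZ17} for two subspaces holds for any two intersecting closed convex sets.

We turn to the dichotomy which was proved for subspaces in \cite{BDH} and made quantitative in \cite{RZ17}. For finitely many subspaces, $\kappa<\infty$ if and only if $\sum_iC_i^\perp$ is closed \cite[Theorem 5.19]{BB96}.

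\begin{theorem}[Dichotomy for convex sets]\label{th:dich}
In the setting of Theorem \ref{th:main}, one and only one of the following cases occurs.
\begin{enumerate}[(i)]
\item $\kappa<\infty$. Then $q<1$, and $q$ is the smallest $t\ge0$ for which there is a constant $K$ such that
\begin{equation}\label{eq:Kt}
\|T^k(x)-T^\infty(x)\|\le Kt^kd(x,C)\qquad\text{for all }x\in\mathcal H\text{ and }k\ge1.
\end{equation}
For $t=q$ one can take $K=2$, and $K=1$ in the range $k\ge(\kappa^2-1)/2$.
\item $\kappa=\infty$. Then the suprema in \eqref{eq:main} equal $1$ for every $k$. If, in addition, the sets $C_i$ are cones and $C$ is a linear subspace, then for every positive sequence $a_k\to0$ there is $x\in\mathcal H$ such that $d(T^k(x),C)\ge a_k$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds in (i) follow from Theorem \ref{th:main} and $\|x-T^\infty(x)\|\le2d(x,C)$. If \eqref{eq:Kt} holds, then \eqref{eq:main} gives $q^k\le Kt^k$ for all $k$, so $t\ge q$. The first claim in (ii) is \eqref{eq:main} with $q=1$.

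Assume now that $\kappa=\infty$, the sets $C_i$ are cones and $C$ is a subspace. Then $T$ and $g$ are positively homogeneous, and $g(x+c)=g(x)$ for $c\in C$. Hence there are unit vectors $y_n\in C^\perp$ with $g(y_n)\to0$. The function $g$ is convex and continuous, so every weak cluster point of $(y_n)$ lies in $C\cap C^\perp$. Thus $y_n\to0$ weakly.

Since $\langle x-P_{C_i}(x),v\rangle\le0$ for all $v$ in the cone $C_i$, any $x,y\in\mathcal H$ satisfy
\[
\langle x-T(x),y\rangle\le\sum_i\omega_i\langle x-P_{C_i}(x),y-P_{C_i}(y)\rangle\le g(x)g(y)\le\|x\|g(y).
\]
As $\|T^j(x)\|\le\|x\|$, it follows that for every unit vector $y\in C^\perp$,
\begin{equation}\label{eq:slow}
d(T^k(x),C)\ge\langle T^k(x),y\rangle\ge\langle x,y\rangle-k\|x\|g(y).
\end{equation}
By homogeneity we may assume that $a_k\le1$ for all $k$. Choose $0=k_0<k_1<\ldots$ such that $a_k\le2^{-n}$ for $k\ge k_n$. Next, choose a subsequence $(v_n)_{n\ge0}$ of $(y_n)$ such that
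\[
k_{n+1}\,g(v_n)\le2^{-n-3}\qquad\text{and}\qquad|\langle v_m,v_n\rangle|\le2^{-n-3}\quad\text{for }m<n.
\]
The vector $x:=4\sum_{n\ge0}2^{-n}v_n$ satisfies $\|x\|\le8$ and $\langle x,v_n\rangle\ge3\cdot2^{-n}$. For $k_n\le k<k_{n+1}$, inequality \eqref{eq:slow} with $y=v_n$ gives $d(T^k(x),C)\ge2\cdot2^{-n}\ge a_k$.
\end{proof}

\begin{remark}
The last claim in (ii) needs some additional assumption. For two externally tangent discs in the plane, $\kappa=\infty$. However, $T$ maps the plane into a compact set, so $d(T^k(x),C)\to0$ uniformly in $x$ by Dini's theorem.
\end{remark}

Next we consider the relaxed operators $T_\lambda(x):=x+\lambda(T(x)-x)$. For subspaces, the following result is the usual spectral analysis of Richardson's iteration; compare \cite{BBNPW}. Upper bounds for convex sets are given in \cite{NRP}.

\begin{theorem}[Relaxation]\label{th:relax}
In the setting of Theorem \ref{th:main}, let $\lambda^*:=2/(2-q)$ and $\lambda_1,\ldots,\lambda_k\in[0,\lambda^*]$. Then
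\begin{equation}\label{eq:relax}
\sup_{x\notin C}\frac{d(T_{\lambda_k}\ldots T_{\lambda_1}(x),C)}{d(x,C)}=\prod_{j=1}^k\big(1-\lambda_j(1-q)\big).
\end{equation}
In particular, the constant choice $\lambda_j=\lambda^*$ gives the exact bound $(q/(2-q))^k$.
\end{theorem}

\begin{proof}
Put $\mu:=1-q$, $\nu:=\mu/q$ and $\beta:=q/(2-q)$. Then
\[
\beta=\lambda^*-1=1-\lambda^*\mu=1-2\beta\nu=(1+2\nu)^{-1}.
\]
Fix $x$, and let $y:=T(x)$, $u:=x-y$ and $\delta:=d(y,C)$. Consider the sequence of Example \ref{ex:Pierra}. Since $z_1-z_2\perp\mathbf D$, inequality \eqref{eq:proj} gives, for every $c\in C$,
\[
0\le\langle z_0-z_1,z_1-\mathbf c\rangle=\langle u,y-c\rangle-\ell_1^2.
\]
Also, $\mu\delta^2\le g(y)^2=\ell_2^2\le q\ell_1^2$. Hence $\langle u,y-c\rangle\ge\nu\delta^2$ for all $c\in C$. We use this with $c=P_C(y)$ and with $c=P_C(x)$ to get
\begin{align*}
d(T_{\lambda^*}(x),C)^2&\le\|y-P_C(y)-\beta u\|^2\le(1-2\beta\nu)\delta^2+\beta^2\|u\|^2=\beta\delta^2+\beta^2\|u\|^2,\\
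d(x,C)^2&=\|y-P_C(x)+u\|^2\ge(1+2\nu)\delta^2+\|u\|^2=\beta^{-1}\delta^2+\|u\|^2.
\end{align*}
Thus $d(T_{\lambda^*}(x),C)\le(1-\lambda^*\mu)d(x,C)$. The function $\lambda\mapsto d(T_\lambda(x),C)$ is convex, so $d(T_\lambda(x),C)\le(1-\lambda\mu)d(x,C)$ for all $\lambda\in[0,\lambda^*]$. This proves the upper bound in \eqref{eq:relax}.

For the lower bound, put $v:=x-P_C(x)$. For every $h\in\mathcal H$,
\[
\mu\big(d(x,C)^2+2\langle v,h\rangle\big)\le\mu\,d(x+h,C)^2\le g(x+h)^2\le g(x)^2+2\langle u,h\rangle+\|h\|^2.
\]
The first inequality is the gradient inequality for $d(\cdot,C)^2$, and the last one follows from $d(x+h,C_i)\le\|x+h-P_{C_i}(x)\|$. The choice $h=\mu v-u$ gives
\begin{equation}\label{eq:eigen}
\|u-\mu v\|^2\le g(x)^2-\mu\,d(x,C)^2.
\end{equation}
Call a sequence $x_n\notin C$ \emph{extremal} if $g(x_n)^2/d(x_n,C)^2\to\mu$. Such sequences exist by \eqref{eq:kappa}. Take one, let $\lambda\in[0,\lambda^*]$, and put
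\[
t:=1-\lambda\mu\in(0,1],\qquad x_n':=P_C(x_n)+t(x_n-P_C(x_n)).
\]
By \eqref{eq:eigen}, $\|T_\lambda(x_n)-x_n'\|=o(d(x_n,C))$. Moreover, $d(x_n',C)=t\,d(x_n,C)$, and $g(x_n')\le t\,g(x_n)$ by convexity. Both $g$ and $d(\cdot,C)$ are $1$-Lipschitz. Therefore $d(T_\lambda(x_n),C)/d(x_n,C)\to t$, and $(T_\lambda(x_n))$ is again extremal after finitely many terms are removed. Induction on $k$ completes the proof.
\end{proof}

The interval $[0,\lambda^*]$ cannot be enlarged. The sets $C_i\times\{0\}\subseteq\mathcal H\times\mathbb R$ have the same $q$ as the sets $C_i$. At a point $(c,1)$ with $c\in C$, one step with $\lambda>\lambda^*$ multiplies the distance to their intersection by $\lambda-1>1-\lambda(1-q)$.

Finally, we drop convexity. Following \cite{LLM}, a closed subset $K$ of a Euclidean space is called \emph{super-regular} at $\bar x\in K$ if for every $\varepsilon>0$ there is a neighborhood $W$ of $\bar x$ such that
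\begin{equation}\label{eq:super}
\langle y-u,v-u\rangle\le\varepsilon\|y-u\|\,\|v-u\|
\end{equation}
whenever $y\in W$, $v\in K\cap W$ and $u$ is a point of $K$ nearest to $y$. Convex sets, smooth manifolds and prox-regular sets have this property \cite{LLM}. The next theorem, which does not assume transversality, is proved in the Appendix.

\begin{theorem}[Super-regular sets]\label{th:local}
Let $\dim\mathcal H<\infty$, and let $C_1,\ldots,C_r$ be closed sets which are super-regular at a boundary point $\bar x$ of $C=\bigcap_iC_i$. Define $T$ and $g$ by \eqref{eq:Tg}, with arbitrary selections $P_{C_i}$ of nearest points, and assume that
\[
\bar q:=1-\liminf_{x\to\bar x,\ x\notin C}\frac{g(x)^2}{d(x,C)^2}<1.
\]
Then $T^k(x)$ converges to a point $T^\infty(x)\in C$ for all $x$ near $\bar x$ and, for all $k\ge1$,
\begin{equation}\label{eq:local}
\limsup_{x\to\bar x,\ x\notin C}\frac{\|T^k(x)-T^\infty(x)\|}{\|x-T^\infty(x)\|}
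=\limsup_{x\to\bar x,\ x\notin C}\frac{d(T^k(x),C)}{d(x,C)}=\bar q^{\,k}.
\end{equation}
\end{theorem}

\section*{Appendix}

Without convexity the quotients $\ell_{j+1}/\ell_j$ need not be monotone. We therefore obtain the lower bound in \eqref{eq:local} from the case of equality in \eqref{eq:length}.

\begin{proof}[Proof of Theorem \ref{th:local}]
Put $c:=\sqrt{\bar q}$ and $s:=\sqrt{1-\bar q}>0$. For $x\in\mathcal H$, define $z_j$, $\ell_j$ and $d_j$ as in Example \ref{ex:Pierra}, using the given selections. Let $\mathbf p$ be a point of $\mathbf C\cap\mathbf D$ nearest to $z_0$. The numbers $\ell_j$ are nonincreasing and $\ell_0\le d_0\le\|x-\bar x\|$. Hence $\mathbf p$ and each fixed $z_j$ tend to $\bar{\mathbf x}$ as $x\to\bar x$. By the Cauchy--Schwarz inequality, $\mathbf C$ is super-regular at $\bar{\mathbf x}$. All $o(1)$ terms below refer to $x\to\bar x$.

\emph{Step lengths.} Let $x\notin C$. We have $z_1-z_2\perp\mathbf D$ and $\|\mathbf p-z_1\|\le2d_0$, so \eqref{eq:super} gives
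\[
\|z_0-z_2\|\,d_0\ge\langle z_0-z_1,z_0-\mathbf p\rangle=\ell_0^2-\langle z_0-z_1,\mathbf p-z_1\rangle\ge\ell_0^2-o(1)\ell_0d_0.
\]
Since $\ell_0/d_0\ge s-o(1)$, it follows that $\|z_0-z_2\|\ge(s-o(1))\ell_0$. The identity $\ell_0^2=\|z_0-z_2\|^2+\ell_1^2$ then yields $\ell_1\le(c+o(1))\ell_0$. This also holds trivially for $x\in C$. Applied at $T(x)$, it gives $\ell_3\le(c+o(1))\ell_2$. Next, $z_2-z_4\in\mathbf D$ and $\|z_1-z_3\|\le2\ell_1$, so by \eqref{eq:super},
\[
\ell_2^2=\langle z_4-z_3,z_2-z_1\rangle+\langle z_2-z_3,z_1-z_3\rangle\le\ell_3\ell_1+o(1)\ell_2\ell_1.
\]
We have shown that
\begin{equation}\label{eq:steps}
\ell_1\le(c+o(1))\ell_0\qquad\text{and}\qquad\ell_2\le(c+o(1))\ell_1.
\end{equation}

\emph{Convergence.} Fix $\rho\in(c,1)$ and put $\sigma:=\sqrt{1-\rho^2}$. By \eqref{eq:steps} and the computation in \eqref{eq:length}, there is $R>0$ such that
\[
\sigma\|T(x)-x\|+g(T(x))\le g(x)\qquad\text{and}\qquad g(T(x))\le\rho^2g(x)
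\]
whenever $\|x-\bar x\|<R$. Suppose that $(1+1/\sigma)\|x-\bar x\|<R$. By induction, the orbit of $x$ stays in this ball and has length at most $g(x)/\sigma$. It therefore converges, and its limit lies in $C$ because $g$ tends to zero along it. Thus $z_\infty$ and $e_j$ are defined, and $\sigma e_0\le\ell_0$. Since $\rho>c$ was arbitrary, and since the same argument applies at $T(x)$,
\begin{equation}\label{eq:limit}
(s-o(1))e_0\le\ell_0\qquad\text{and}\qquad(s-o(1))e_2\le\ell_2.
\end{equation}
In particular, $z_\infty\to\bar{\mathbf x}$ as $x\to\bar x$.

\emph{Upper bound.} Let $(\alpha_j,\mathbf v)$ be either $(d_j,\mathbf p)$ or $(e_j,z_\infty)$. By \eqref{eq:super} and \eqref{eq:limit},
\[
\alpha_1^2\le\|z_1-\mathbf v\|^2=\alpha_0^2-\ell_0^2+2\langle z_0-z_1,\mathbf v-z_1\rangle\le(c^2+o(1))\alpha_0^2.
\]
Since $\mathbf C\cap\mathbf D\subseteq\mathbf D$, we have $\alpha_1^2=\alpha_2^2+\ell_1^2$. By \eqref{eq:steps} and \eqref{eq:limit}, $(s-o(1))\alpha_2\le(c+o(1))\ell_1$, and hence $\alpha_2\le(c+o(1))\alpha_1$. Altogether, $\alpha_2\le(\bar q+o(1))\alpha_0$. Applying this at $x,T(x),\ldots,T^{k-1}(x)$ shows that both upper limits in \eqref{eq:local} are at most $\bar q^{\,k}$.

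\emph{Lower bound.} We may assume that $c>0$. Let $x$ run through a sequence outside $C$ such that
\begin{equation}\label{eq:extremal}
x\to\bar x\qquad\text{and}\qquad g(x)/d(x,C)\to s.
\end{equation}
Then $\ell_0/d_0\to s$, and $e_0/d_0\to1$ by \eqref{eq:limit}. Passing to a subsequence, we may assume that the bounded quotients $\ell_1/\ell_0$, $\ell_2/\ell_0$ and $d_2/d_0$ converge to $\tau$, $\tau'$ and $\delta$, respectively. Divide the inequalities
\[
d_0\le\sqrt{\ell_0^2-\ell_1^2}+d_2\qquad\text{and}\qquad(s-o(1))d_2\le\ell_2\le(c+o(1))\ell_1
\]
by $d_0$ and pass to the limit. The result is
\[
1\le s\sqrt{1-\tau^2}+\delta\le s\sqrt{1-\tau^2}+\tau'\le s\sqrt{1-\tau^2}+c\tau\le1.
\]
Equality holds throughout, which forces $\tau=c$ and $\delta=\tau'=c^2$. Consequently, $d(T(x),C)/d(x,C)\to\bar q$, and the points $T(x)$ eventually lie outside $C$ and again satisfy \eqref{eq:extremal}. Repeating the argument $k$ times, we find a subsequence along which $d_{2k}/d_0\to\bar q^{\,k}$. Since $e_{2k}\ge d_{2k}$ and $e_0/d_0\to1$, both upper limits in \eqref{eq:local} are at least $\bar q^{\,k}$.
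\end{proof}

\end{document}
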